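# Blind Block Term Decomposition under Low Rank Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

The blind block term decomposition (BBTD) of Cai and Li reads the unknown block structure of a tensor from a system of Sylvester-type equations, and its error bound requires a residual of small norm. We ask what happens when the residual has small *rank* and arbitrary norm. For matrices, nothing follows, as Cauchy matrices show. For tensors of order $N\ge3$ we prove the following.

1) If the residual has rank at most $k$ in two modes, the tensor is block diagonal up to a term of rank at most $k^2+k$ in those modes. If it has rank at most $k$ in all modes, the bound becomes $k^{2-1/(N-1)}+k$. Both exponents are optimal.

2) Suppose that a tensor of full multilinear rank is corrupted by an arbitrary tensor of rank at most $k$ in two modes. If $k$ is below an explicit threshold determined by the clean tensor, then convex programs of polynomial size and one SVD recover the factor subspaces exactly, however large the corruption is. For Gaussian cubical cores and factor matrices of bounded condition number, the threshold is with high probability a constant fraction of the smallest block size. This order is optimal.

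## 1 Introduction

A block term decomposition (BTD) writes a tensor as a sum of terms of low multilinear rank (De Lathauwer 2008). In applications, the number and the sizes of the terms are rarely known. Cai and Li (2021) call this the blind problem and solve it when the factor matrices have full column rank. They compute matrices $Z_1,\dots,Z_N$ such that

$$\mathcal T\times_1Z_1=\cdots=\mathcal T\times_NZ_N, \tag{1}$$

and the eigenspaces of these matrices give the blocks. For noisy data, they bound the off-block diagonal part by the norm of the residual of (1).

Not every perturbation is small. Consider multidimensional independent component analysis with an interferer,

$$\mathbf x=M\mathbf s+B\mathbf u+\mathbf n.$$

Here $M$ is nonsingular, $\mathbf s$ consists of independent groups of sources, $\mathbf u\in\mathbb R^k$ is an independent non-Gaussian signal, and $\mathbf n$ is independent Gaussian noise. The fourth order cumulant of $\mathbf x$ is a BTD plus a tensor of rank at most $k$ in every mode, and the latter may dominate the former. The residual of (1) is then large, but its rank is at most $2k$. We study whether this is enough to determine and compute the blocks.

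**Related Work.** The solution space of (1) is the centroid of the tensor, whose use for direct decompositions predates BBTD (see Wilson 2012). Brooksbank, Kassabov, and Wilson (2024) apply the SVD to more general systems of this kind, and Chandra et al. (2024) give a robust theory for related vector space decompositions. The noise in these works is small in norm.

One may also regard the interference as an extra block term, but then no factor matrix has full column rank. Algebraic methods that relax such assumptions exist for terms of rank $(1,L,L)$ and $(M,N,\cdot)$ (Domanov and De Lathauwer 2020; Domanov et al. 2024). For rank one terms, Sivan (2026) gives a polynomial time algorithm under the Lovitz–Petrov condition. We know of no earlier exact method for large unstructured cores together with an arbitrary extra term.

For matrices, a Sylvester residual of low rank is displacement structure (Kailath, Kung, and Morf 1979). Shi and Townsend (2021) study a tensor version based on a single Kronecker sum, which differs from (1). Splitting a matrix into diagonal and low rank parts in a *known* basis is studied by Saunderson et al. (2012).

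Our algorithm borrows several ideas:

- The null space argument follows Candès and Tao (2005) and Recht, Fazel, and Parrilo (2010).
- Sums of nuclear norms of unfoldings appear in Gandy, Recht, and Yamada (2011).
- Nakatsukasa, Soma, and Uschmajew (2017) search for low rank elements of a matrix subspace.
- Our deflation uses the relaxation of projectors of Overton and Womersley (1992), much like reweighting in robust statistics (Steinhardt, Charikar, and Valiant 2018).

**Our Contribution.** We show that for $N\ge3$, a residual of low rank in two modes always comes from a block diagonal tensor plus a term of low rank in those modes, and we determine the optimal exponents. Under an explicit condition on the clean tensor, we show that the blocks are unique and recover them exactly, with no bound on the norm of the interference. The recovery is stable under additional small noise. For Gaussian cores and well conditioned factors, the admissible rank is linear in the smallest block size, even with only two blocks. Without any condition, finding a residual of rank one is NP-hard.

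**Organization.** Section 2 states the questions. Section 3 treats existence, Section 4 uniqueness and computation, and Section 5 the scope of our assumption. Section 6 concludes. All proofs are in the Appendix.

**Notation.** Tensors are real, of size $I_1\times\cdots\times I_N$, and $N\ge3$ unless stated otherwise. When the subscript of a matrix is a mode, $Z_n\mathcal X$ stands for $\mathcal X\times_nZ_n$. The mode-$n$ unfolding is $\mathcal X_{(n)}$. Its column space is $\operatorname{supp}_n\mathcal X$, and its rank is $\operatorname{rank}_n\mathcal X$. A list of tensors is unfolded by placing the unfoldings side by side. With $\|\cdot\|_*$ the nuclear norm, we put

$$\|\mathcal X\|_u=\max_n\|\mathcal X_{(n)}\|_2,\qquad \|\mathcal X\|_\#=\|\mathcal X_{(1)}\|_*+\|\mathcal X_{(2)}\|_* .$$

For a tuple $\mathbf Z=(Z_1,\dots,Z_N)$ of square matrices, $\|\mathbf Z\|_F^2=\sum_n\|Z_n\|_F^2$.

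## 2 Preliminary

**Definition 1.** The *residual* of $\mathbf Z$ at $\mathcal X$ is the list

$$\nabla_{\mathbf Z}\mathcal X=\Big(Z_n\mathcal X-\frac1N\sum_{m}Z_m\mathcal X\Big)_{n=1}^N,$$

and $\mathscr N(\mathcal X)=\{\mathbf Z:\nabla_{\mathbf Z}\mathcal X=0\}$.

The supports of the residual are those of the list of all differences $Z_i\mathcal X-Z_j\mathcal X$. Up to transposing $Z_2,\dots,Z_N$, the space $\mathscr N$ is that of Cai and Li.

**Definition 2.** For a real number or a conjugate pair $c$, let $V_{n,c}$ be the corresponding real generalized eigenspace of $Z_n$, possibly zero. A tensor is *$\mathbf Z$-block diagonal* if it lies in $\bigoplus_cV_{1,c}\otimes\cdots\otimes V_{N,c}$.

We use the following result (Cai and Li 2021, Theorems 1–3). A tensor $\mathcal T_0$ of full multilinear rank has a unique BTD with nonsingular factor matrices and the largest number of terms. For almost every $\mathbf Z\in\mathscr N(\mathcal T_0)$, the $V_{n,c}$ are the factor subspaces of this BTD. Hence the blocks are known once $\mathscr N(\mathcal T_0)$ is known.

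Our model is

$$\mathcal T=\mathcal T_0+\mathcal L+\mathcal G,\qquad \operatorname{rank}_1\mathcal L\le k,\quad\operatorname{rank}_2\mathcal L\le k. \tag{2}$$

Here $\mathcal T_0$ has full multilinear rank and $\mathcal G$ is small noise. The interference $\mathcal L$ is otherwise arbitrary, and it may depend on $\mathcal T_0$. We ask three questions.

**Q1** Does a residual of low rank imply that a tensor is block diagonal up to a term of low rank?

**Q2** When $\mathcal G=0$, does $\mathcal T$ determine the blocks of $\mathcal T_0$?

**Q3** Can the blocks be computed efficiently?

No assumption is needed for Q1. For Q2 and Q3 we use three quantities attached to $\mathcal T_0$:

- $\sigma$ is the minimum of the smallest nonzero singular value of $\mathbf Z\mapsto\nabla_{\mathbf Z}\mathcal T_0$ and the smallest singular values of the unfoldings of $\mathcal T_0$.
- $\Lambda=\|\mathcal T_0\|_u$, so that $\sigma\le\Lambda$.
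- $\mu=\max_{i\ne j}\max_{\|y\|_2=1}\|(\mathcal T_0\times_jy^T)_{(i)}\|_2$. For $N=3$ this is the spectral norm of $\mathcal T_0$.

Our assumption is

**B** $\qquad 1\le k\le10^{-4}\,\dfrac{\sigma^4}{\mu^2\Lambda^2}.$

It says that the blocks are well connected internally and that no slice of $\mathcal T_0$ is close to low rank. It places no restriction on the norm of $\mathcal L$.

## 3 Residuals of Low Rank

This section answers Q1. One direction is immediate. If $\mathbf Z\in\mathscr N(\mathcal T_0)$, then $\nabla_{\mathbf Z}(\mathcal T_0+\mathcal L)=\nabla_{\mathbf Z}\mathcal L$, whose mode-$n$ rank is at most $2\operatorname{rank}_n\mathcal L$. The next theorem gives the converse.

**Theorem 1.** *Let $N\ge3$, let $\mathcal T$ and $\mathbf Z$ be arbitrary, and put $k_n=\operatorname{rank}_n\nabla_{\mathbf Z}\mathcal T$. There is a tensor $\mathcal L$ such that $\mathcal T-\mathcal L$ is $\mathbf Z$-block diagonal and, for every $n$,*

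$$\operatorname{rank}_n\mathcal L\le k_n+\min\Big\{k_n\min_{m\ne n}k_m,\ \ k_n^{\frac{N-2}{N-1}}\prod_{m\ne n}k_m^{\frac1{N-1}}\Big\}.$$

**Remark 1.** The bound does not involve the dimensions, the number of blocks, the eigenvalue gaps or any condition number. The $Z_n$ need not be diagonalizable. If $k_1,k_2\le k$, it gives rank at most $k^2+k$ in modes 1 and 2. If all $k_n\le k$, it gives rank at most $k^{2-1/(N-1)}+k$ in all modes.

**Proposition 1.** *In each of the following cases there are $\mathcal T$ and $\mathbf Z$ such that every $\mathcal L$ with $\mathcal T-\mathcal L$ $\mathbf Z$-block diagonal satisfies the stated bound.*

(a) *$N\ge3$, $k_1,k_2\le k$, and $\operatorname{rank}_1\mathcal L\ge k^2$.*

(b) *$N\ge3$, all $k_n\le k=\nu^{N-1}$ for a given integer $\nu\ge1$, and $\operatorname{rank}_1\mathcal L\ge k^{2-1/(N-1)}$.*

(c) *$N\ge3$, $k_1=1$, and $\operatorname{rank}_1\mathcal L\ge q$ for any given $q$.*

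(d) *$N=2$, $k_1=k_2=1$, and $\operatorname{rank}_1\mathcal L\ge q$ for any given $q$.*

Thus both leading terms in Remark 1 are attained, low rank in one mode is not enough, and the theorem fails for matrices.

## 4 Blind Recovery

Theorem 1 takes $\mathbf Z$ as given. We now find it from $\mathcal T$, which answers Q2 and Q3.

### 4.1 Uniqueness

**Theorem 2.** *Assume (2) with $\mathcal G=0$, and assume* **B**. *Then*

$$\mathscr N(\mathcal T_0)=\{\mathbf Z:\operatorname{rank}_n\nabla_{\mathbf Z}\mathcal T\le2k\text{ for }n=1,2\}.$$

*In particular, $\mathcal T$ and $k$ determine the number of blocks of $\mathcal T_0$ and all of its factor subspaces.*

**Remark 2.** Low rank in two modes is needed here as well. Take $g_1=I+uv^T$ close to $I$. Then $g_1\mathcal T_0$ differs from $\mathcal T_0$ by a tensor of mode-1 rank one, and it is an exact BTD whose factor subspaces are in general different.

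The cores cannot always be determined, since interference inside a block merely changes that block. The following proposition excludes this case.

**Proposition 2.** *Let $\mathcal T=\mathcal T_0+\mathcal L$, where $\mathcal T_0$ is $\mathbf Z$-block diagonal. Suppose that $\operatorname{supp}_n\mathcal L\cap V_{n,c}=0$ for $n=1,2$ and all $c$. In bases adapted to the blocks, let $W$ be the span of the mode-1 fibers of $\mathcal T$ whose other indices do not all lie in one block. Then $\mathcal L$ is the only tensor with mode-1 support in $W$ whose difference from $\mathcal T$ is $\mathbf Z$-block diagonal.*

So $\mathcal L$, and hence $\mathcal T_0$, is found from a linear system.

### 4.2 Computing a Solution

The method has three stages. Deflation replaces $\mathcal L$ by an interference of comparable rank and bounded norm. The SVD step of Cai and Li then locates $\mathscr N(\mathcal T_0)$ approximately. Finally, a convex program removes the remaining error.

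> **Algorithm 1** BBTD under low rank interference
>
> **Input:** $\mathcal T$, $k$, and a threshold $\zeta$.
>
> 1. For $n=1,2$, minimize $\|\mathcal T\times_n(I-F_n)^{1/2}\|_u^2$ over $0\preceq F_n\preceq I$ with $\operatorname{tr}F_n\le k$. Let $P_n$ be the orthogonal projector onto the eigenvectors of $F_n$ with eigenvalues above $1/2$.
> 2. Set $\mathcal T'=\mathcal T-P_1P_2\mathcal T$.
> 3. Let $\mathscr Y$ be the span of the right singular vectors of $\mathbf Z\mapsto\nabla_{\mathbf Z}\mathcal T'$ with singular values below $\zeta$, including zero. Draw a Gaussian $\mathbf Y\in\mathscr Y$.
> 4. Compute a minimizer $\widehat{\mathbf Z}$ of $\|\nabla_{\mathbf Z}\mathcal T'\|_\#$ subject to $\mathbf Z-\mathbf Y\perp\mathscr Y$.
>
> **Output:** $\widehat{\mathbf Z}$ and its generalized eigenspaces.

**Theorem 3.** *Assume (2) and* **B**, *and suppose that*

$$\|\mathcal G\|_F\le\frac{\sigma}{25},\qquad\|\mathcal G\|_\#\le\frac{\sigma^2}{10\sqrt N\mu},\qquad\frac{\sigma}{10}\le\zeta\le\frac{3\sigma}4 .$$

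*Then the orthogonal projection from $\mathscr N(\mathcal T_0)$ to $\mathscr Y$ is bijective. If $\mathbf Z\in\mathscr N(\mathcal T_0)$ is the preimage of $\mathbf Y$, then*

$$\|\widehat{\mathbf Z}-\mathbf Z\|_F\le4\sqrt N\,\frac{\mu^2}{\sigma^3}\,\|\mathcal G\|_\#\,\|\mathbf Z\|_F .$$

*In particular, if $\mathcal G=0$, then $\widehat{\mathbf Z}=\mathbf Z$, and with probability one the algorithm returns the factor subspaces of $\mathcal T_0$ exactly.*

**Remark 3.** The norm of $\mathcal L$ appears in neither the hypotheses nor the conclusion. The number and sizes of the blocks are not inputs.

**Implementation Details.** Lines 1 and 4 are semidefinite programs whose size is polynomial in that of $\mathcal T$. If Line 4 is solved with objective error $\varepsilon$, then the error bound grows by at most $2\mu\varepsilon/\sigma^2$; see (7) below.

When $\mathcal G=0$, the threshold $\zeta$ is unnecessary in exact arithmetic. One tries every dimension of $\mathscr Y$, runs Line 4 on a basis, and keeps the outputs that pass the rank test of Theorem 2. These outputs span $\mathscr N(\mathcal T_0)$.

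## 5 Scope of the Assumption

**Theorem 4.** *Let $\mathcal T_0=\operatorname{diag}(\mathcal S_1,\dots,\mathcal S_R)\times_1A_1\cdots\times_NA_N$. Suppose that $\mathcal S_r$ has size $m_r\times\cdots\times m_r$ with $m_r\ge m$, and that its entries are independent centered Gaussians of variance $m_r^{-(N-1)}$. There are $c,C>0$, depending only on $N$, such that the following holds with probability at least $1-CRe^{-cm}$. For all square $A_n$ of condition number at most $\kappa$, we have $\dim\mathscr N(\mathcal T_0)=R$, and* **B** *holds whenever*

$$1\le k\le c\,m/\kappa^{4N+4}.$$

**Remark 4.** For fixed $\kappa$ and $R\ge2$, the order $m$ is optimal. An interference of rank $\min_rm_r$ can erase the smallest block, whose factor subspaces are then undetermined.

Some assumption is needed for efficient computation. The next proposition is a variant of the hardness of MinRank (Buss, Frandsen, and Shallit 1999).

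**Proposition 3.** *Given a rational third order tensor $\mathcal T$ of full multilinear rank, it is NP-hard to decide whether there is a real $\mathbf Z$, not a multiple of $(I,I,I)$, with $\operatorname{rank}_n\nabla_{\mathbf Z}\mathcal T\le1$ for $n=1,2$.*

## 6 Concluding Remarks

For tensors of order at least three, a residual of low rank in two modes forces block diagonal structure up to a term of low rank in those modes. Under Assumption **B**, this structure can be recovered exactly from interference of any magnitude. We have not optimized the constant in **B**, and we report no numerical experiments. It remains open whether the dependence on $\kappa$ in Theorem 4 can be removed by a different algorithm.

## Appendix: Proofs

### A.1 Proof of Theorem 1

We work over $\mathbb C$ and put $W_n=\operatorname{supp}_n\nabla_{\mathbf Z}\mathcal T$. The third mode enters through the following fact.

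**(F)** *Let $i,j,n$ be distinct, and let $\Pi_i,\Pi_j$ be spectral projectors of $Z_i,Z_j$ for disjoint sets of eigenvalues. Then $\operatorname{supp}_n(\Pi_i\Pi_j\mathcal T)\subseteq W_n$.*

Indeed, $Z_i\otimes I-I\otimes Z_j$ is invertible on the range of $\Pi_i\otimes\Pi_j$. So $\Pi_i\Pi_j\mathcal T$ arises from $Z_i\mathcal T-Z_j\mathcal T$ by a linear map acting only on modes $i$ and $j$.

We let $\mathcal L$ agree with $\mathcal T$ outside the diagonal blocks, and we construct its diagonal block for each eigenvalue $\lambda$.

**Step 1: relations next to one block.** Fix $\lambda$. Write $\mathbb C^{I_n}=V_n^0\oplus V_n^1$, where $V_n^0$ is the generalized $\lambda$-eigenspace of $Z_n$ and $V_n^1$ is the sum of the others. Let $\mathcal T_n$ be the component of $\mathcal T$ lying in $V^1$ in mode $n$ and in $V^0$ in the other modes. Define $\mathcal T_{nm}$ likewise, with $V^1$ in modes $n$ and $m$.

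Put $\Omega_n=W_n\cap V_n^0$, and let $H_n$ be the projection of $W_n$ to $V_n^1$. Choose a linear map $s_n:V_n^1\to V_n^0$ with $h+s_nh\in W_n$ for all $h\in H_n$. Every $w=w^0+w^1\in W_n$ then satisfies $w^1\in H_n$ and $w^0-s_nw^1\in\Omega_n$.

For $m\ne n$, apply (F) to mode $n$ and a third mode. It shows that $\mathcal T_n+\mathcal T_{nm}$ has mode-$m$ support in $W_m$. Therefore

$$\operatorname{supp}_m\mathcal T_{nm}\subseteq H_m,\qquad\operatorname{supp}_m(\mathcal T_n-s_m\mathcal T_{nm})\subseteq\Omega_m. \tag{3}$$

**Step 2: the diagonal block.** Let $p_n$ be a projector on $V_n^0$ with kernel $\Omega_n$, and put $\mathcal D_n=s_n\mathcal T_n$. By (3),

$$p_np_m\mathcal D_n=p_np_ms_ns_m\mathcal T_{nm}=p_np_m\mathcal D_m .$$

Define the $\lambda$-block of $\mathcal L$ to be

$$\mathcal D=\sum_n(I-p_1)\cdots(I-p_{n-1})\,p_n\mathcal D_n .$$

Multiplying by $p_m$ kills the terms with $n>m$. In the other terms we may then replace $\mathcal D_n$ by $\mathcal D_m$, and the sum telescopes to $p_m\mathcal D=p_m\mathcal D_m$. Hence $\mathcal D-s_n\mathcal T_n$ has mode-$n$ support in $\Omega_n\subseteq W_n$ for every $n$.

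We choose $s_n$ and $p_n$ real for real $\lambda$, and conjugate for conjugate eigenvalues. Then $\mathcal L$ is real, and $\mathcal T-\mathcal L$ is $\mathbf Z$-block diagonal.

Fix $n$, and split $\mathcal L$ according to the eigenvalues in the other modes. If two of these differ, the part has mode-$n$ support in $W_n$, by (F). If all equal $\lambda$, the part is $\mathcal T_n+\mathcal D$, which equals $(I+s_n)\mathcal T_n$ modulo $W_n$. Since $(I+s_n)H_n\subseteq W_n$, we obtain

$$\operatorname{rank}_n\mathcal L\le k_n+\sum_\lambda e_\lambda,$$

where $e_\lambda$ is the mode-$n$ rank of $\mathcal T_n$ modulo $H_n$.

**Step 3: bounding $e_\lambda$.** For a functional $\xi$ on $V_n^1$, let $\phi(\xi)$ be the contraction of $\mathcal T_n$ with $\xi$ in mode $n$. Put $X=\phi(H_n^\perp)$, so that $e_\lambda=\dim X$. By (3), every $\xi\in H_n^\perp$ annihilates $\mathcal T_{nm}$. Hence the tensors in $X$ have mode-$m$ support in $\Omega_m$ for all $m\ne n$.

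The tensor $Z_m\mathcal T_n-Z_n\mathcal T_n$ is a component of $Z_m\mathcal T-Z_n\mathcal T$, so its mode-$n$ support lies in $H_n$. Thus

$$Z_m\phi(\xi)=\phi(\xi Z_n)\qquad(\xi\in H_n^\perp,\ m\ne n). \tag{4}$$

In particular, all $Z_m$ with $m\ne n$ agree on $X$. There are at least two such modes, so the joint mode-$m$ support $\Omega_m'\subseteq\Omega_m$ of $X$ is $Z_m$-invariant.

Let $Q\supseteq X$ be the subspace of $\bigotimes_{m\ne n}\Omega_m'$ on which these $Z_m$ agree, and let $t$ be the common action of $Z_m-\lambda$ on $Q$. The dual of $Q$ is the tensor product over $\mathbb C[t]$ of the duals of the $\Omega'_m$. Moreover, $\mathbb C[t]/(t^a)\otimes_{\mathbb C[t]}\mathbb C[t]/(t^b)=\mathbb C[t]/(t^{\min(a,b)})$. So if $Z_m$ has $\nu_{m,i}$ Jordan blocks of size at least $i$ on $\Omega_m'$, then $t$ has $q_i=\prod_{m\ne n}\nu_{m,i}$ such blocks. Consequently $\dim t^jQ=\sum_{i>j}q_i$.

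The map $A=Z_n-\lambda$ is invertible on $V_n^1$. If $\xi,\xi A^{-1},\dots,\xi A^{-j}$ all lie in $H_n^\perp$, then (4) gives $\phi(\xi)=t^j\phi(\xi A^{-j})\in t^jQ$. Such $\xi$ form a subspace of codimension at most $jk_n$ in $H_n^\perp$. Hence $e_\lambda\le jk_n+\sum_{i>j}q_i$ for every $j\ge0$. Since $q_i$ is nonincreasing, the best $j$ yields

$$e_\lambda\le\sum_i\min\Big\{k_n,\prod_{m\ne n}\nu_{m,i}\Big\}.$$

**Step 4: summation.** For different $\lambda$, the spaces $\Omega_m'$ are independent subspaces of $W_m$. So the sum of $\nu_{m,i}$ over all $\lambda$ and $i$ is at most $k_m$. Therefore at most $\min_{m\ne n}k_m$ pairs $(\lambda,i)$ contribute, each at most $k_n$. This is the first bound.

For the second, use $\min\{k_n,q\}\le k_n^{(N-2)/(N-1)}q^{1/(N-1)}$ and apply Hölder's inequality to the sum over $(\lambda,i)$. ∎

### A.2 Proof of Proposition 1

Fix positive integers $q,\nu_2,\dots,\nu_N$. For $m\ge2$, give mode $m$ a basis $e_{\lambda,i}$ with $1\le\lambda\le q$ and $1\le i\le\nu_m$, and set $Z_me_{\lambda,i}=\lambda e_{\lambda,i}$. Give mode 1 a basis $f_{\mathbf i,j}$ with $\mathbf i=(i_2,\dots,i_N)$, $1\le i_m\le\nu_m$ and $1\le j\le q$, and set $Z_1f_{\mathbf i,j}=-jf_{\mathbf i,j}$. Let

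$$\mathcal T=\sum_{\lambda,\mathbf i,j}\frac1{\lambda+j}\,f_{\mathbf i,j}\otimes e_{\lambda,i_2}\otimes\cdots\otimes e_{\lambda,i_N}.$$

The mode-1 support of the residual is spanned by the vectors $\sum_jf_{\mathbf i,j}$. Thus $k_1=\prod_m\nu_m$, while $k_m\le q\nu_m$ for $m\ge2$.

Only the zero tensor is $\mathbf Z$-block diagonal, so $\mathcal L=\mathcal T$. The Cauchy matrix $(1/(\lambda+j))$ is nonsingular, so $\operatorname{rank}_1\mathcal T=qk_1$.

For (a), take $q=\nu_3=k$ and all other $\nu_m=1$. For (b), take all $\nu_m=\nu$ and $q=\nu^{N-2}$. For (c) and (d), take all $\nu_m=1$. In case (d), $Z_2\mathcal T-Z_1\mathcal T$ is the all-ones matrix, so $k_2=1$ as well. ∎

### A.3 Two Lemmas

Write $|\boldsymbol\Delta|=(\sum_n\|\Delta_n\|_2^2)^{1/2}\le\|\boldsymbol\Delta\|_F$.

**Lemma 1.** (a) *For all $\boldsymbol\Delta$ and $\mathcal X$, we have $\operatorname{rank}_n\nabla_{\boldsymbol\Delta}\mathcal X\le2\operatorname{rank}_n\mathcal X$ and*

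$$\|\nabla_{\boldsymbol\Delta}\mathcal X\|_F\le\min\{\|\boldsymbol\Delta\|_F\|\mathcal X\|_u,\ |\boldsymbol\Delta|\,\|\mathcal X\|_F\},\qquad\|\nabla_{\boldsymbol\Delta}\mathcal X\|_\#\le\sqrt N\,|\boldsymbol\Delta|\,\|\mathcal X\|_\# .$$

(b) *If a list $\mathcal E$ has rank at most $r$ in modes 1 and 2, then $\|\mathcal E\|_\#\le2\sqrt r\|\mathcal E\|_F$. For every list $\mathcal H$ of the same size,*

$$\|\mathcal E+\mathcal H\|_\#\ge\|\mathcal E\|_\#+\|\mathcal H\|_\#-6\sqrt r\|\mathcal H\|_F .$$

*Proof.* (a) The mode-$n$ support of the residual lies in $\operatorname{supp}_n\mathcal X+\Delta_n\operatorname{supp}_n\mathcal X$. Each unfolding of the residual is that of the list $(\Delta_i\mathcal X)_i$, multiplied on the right by an orthogonal projector. The norm bounds follow by estimating each $\Delta_i\mathcal X$ separately.

(b) The first bound is Cauchy–Schwarz. For the second, let $E$ and $H$ be the unfoldings in one mode, and let $P$ and $Q$ project onto the column and row spaces of $E$. Then

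$$\begin{aligned}\|E+H\|_*&\ge\|E+PHQ\|_*+\|P^\perp HQ^\perp\|_*\\&\ge\|E\|_*+\|H\|_*-\|PHQ\|_*-\|PH\|_*-\|P^\perp HQ\|_* .\end{aligned}$$

Each of the last three terms is at most $\sqrt r\|H\|_F$. Now add over the two modes. ∎

The next lemma says that a nonzero residual of $\mathcal T_0$ cannot be concentrated in two modes at once.

**Lemma 2.** *Let $\mathcal H=\nabla_{\boldsymbol\Delta}\mathcal T_0$, and let $\boldsymbol\Delta^\perp$ be the component of $\boldsymbol\Delta$ orthogonal to $\mathscr N(\mathcal T_0)$.*

(a) *If the members of a list $\mathcal E$ sum to zero, then $|\langle\mathcal H,\mathcal E\rangle|\le\mu\|\boldsymbol\Delta^\perp\|_F\|\mathcal E\|_\#$.*

(b) *$\|\mathcal H\|_\#\ge(\sigma/\mu)\|\mathcal H\|_F\ge(\sigma^2/\mu)\|\boldsymbol\Delta^\perp\|_F$.*

(c) *Every $\mathbf Z\in\mathscr N(\mathcal T_0)$ satisfies $|\mathbf Z|\le(\mu/\sigma)\|\mathbf Z\|_F$.*

*Proof.* For $i\ne j$ and any matrix $\Delta_i$,

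$$\|(\Delta_i\mathcal T_0)_{(j)}\|_2=\max_{\|y\|_2=1}\|\Delta_i(\mathcal T_0\times_jy^T)\|_F\le\mu\|\Delta_i\|_F. \tag{5}$$

(a) We may assume that $\boldsymbol\Delta=\boldsymbol\Delta^\perp$. We have $\langle\mathcal H,\mathcal E\rangle=\sum_i\langle\Delta_i\mathcal T_0,\mathcal E_i\rangle$. Unfold the term $i=1$ in mode 2, and unfold the remaining terms together in mode 1. By (5), both resulting matrices have 2-norm at most $\mu\|\boldsymbol\Delta\|_F$. The claim follows from the duality of the 2-norm and the nuclear norm.

(b) Take $\mathcal E=\mathcal H$ in (a), and use $\|\mathcal H\|_F\ge\sigma\|\boldsymbol\Delta^\perp\|_F$.

(c) With indices taken modulo $N$, (5) gives

$$\sigma\|Z_n\|_2\le\|(Z_n\mathcal T_0)_{(n)}\|_2=\|(Z_{n+1}\mathcal T_0)_{(n)}\|_2\le\mu\|Z_{n+1}\|_F .$$

Square and sum over $n$. ∎

From now on put $\rho=\sigma^2/\mu$. Assumption **B** gives

$$\sqrt k\,\Lambda\le\rho/100,\qquad\sqrt k\,\mu/\sigma\le1/100 .$$

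### A.4 Proofs of Theorem 2 and Proposition 2

*Theorem 2.* Lemma 1(a) shows that every element of $\mathscr N(\mathcal T_0)$ passes the rank test. Conversely, suppose that $\mathbf Z$ passes it. Then $\mathcal H=\nabla_{\mathbf Z}\mathcal T_0=\nabla_{\mathbf Z}\mathcal T-\nabla_{\mathbf Z}\mathcal L$ has rank at most $4k$ in modes 1 and 2. Lemmas 1(b) and 2(b) give

$$(\sigma/\mu)\|\mathcal H\|_F\le\|\mathcal H\|_\#\le4\sqrt k\|\mathcal H\|_F .$$

Since $\sigma/\mu\ge100\sqrt k$, we get $\mathcal H=0$. ∎

*Proposition 2.* The fibers defining $W$ are fibers of $\mathcal L$, so $W\subseteq\operatorname{supp}_1\mathcal L$. If $\xi\perp W$, then $\mathcal L\times_1\xi^T$ is block diagonal in modes $2,\dots,N$. Its block $c$ is obtained by projecting in mode 3. Hence this block has mode-2 support in $\operatorname{supp}_2\mathcal L\cap V_{2,c}=0$. So $\mathcal L\times_1\xi^T=0$, and $W=\operatorname{supp}_1\mathcal L$.

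The difference of two candidates is block diagonal and has mode-1 support in $W$. By projecting in mode 3 again, its block $c$ has mode-1 support in $W\cap V_{1,c}=0$. The difference therefore vanishes. ∎

### A.5 Proof of Theorem 3

**Step 1: deflation.** The objective in Line 1 is the maximum of the largest eigenvalues of $N$ symmetric matrices that are affine in $F_n$. It is therefore convex, and it is monotone in $I-F_n$.

Put $\Lambda'=\|\mathcal T_0+\mathcal G\|_u\le1.04\Lambda$. The projector onto $\operatorname{supp}_n\mathcal L$ is feasible and has objective value at most $\Lambda'^2$. We also have $\operatorname{rank}P_n\le2k$ and $I-P_n\preceq2(I-F_n)$. Hence $\|(I-P_n)\mathcal T\|_u\le\sqrt2\Lambda'$.

Since $\mathcal T'=(I-P_1)\mathcal T+P_1(I-P_2)\mathcal T$, it follows that $\|\mathcal T'\|_u\le2\sqrt2\Lambda'$. Write

$$\mathcal T'=\mathcal T_0+\mathcal L'+\mathcal G,\qquad\mathcal L'=\mathcal L-P_1P_2\mathcal T .$$

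Then $\mathcal L'$ has rank at most $3k$ in modes 1 and 2, and $\|\mathcal L'\|_u\le(2\sqrt2+1)\Lambda'\le4\Lambda$. By Lemma 1, every $\boldsymbol\Delta$ satisfies

$$\|\nabla_{\boldsymbol\Delta}\mathcal L'\|_\#\le2\sqrt{6k}\cdot4\Lambda\|\boldsymbol\Delta\|_F\le0.2\rho\|\boldsymbol\Delta\|_F. \tag{6}$$

**Step 2: the singular value gap.** We have $\|\mathcal L'+\mathcal G\|_F\le4\sqrt{3k}\Lambda+\sigma/25\le0.07\rho$. By Lemmas 1(a) and 2(c),

$$\|\nabla_{\mathbf Z}\mathcal T'\|_F\le0.07\sigma\|\mathbf Z\|_F\qquad\text{for }\mathbf Z\in\mathscr N(\mathcal T_0).$$

Next let $\boldsymbol\Delta\perp\mathscr N(\mathcal T_0)$ and $\mathcal H=\nabla_{\boldsymbol\Delta}\mathcal T_0$, so that $\|\mathcal H\|_F\ge\sigma\|\boldsymbol\Delta\|_F$. Lemma 2(a) with (6) controls the contribution of $\mathcal L'$, and Lemma 1(a) controls that of $\mathcal G$. They give

$$\langle\nabla_{\boldsymbol\Delta}\mathcal T',\mathcal H\rangle\ge\|\mathcal H\|_F^2-0.2\sigma^2\|\boldsymbol\Delta\|_F^2-0.04\sigma\|\boldsymbol\Delta\|_F\|\mathcal H\|_F\ge0.76\|\mathcal H\|_F^2 .$$

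Thus $\|\nabla_{\boldsymbol\Delta}\mathcal T'\|_F\ge0.76\sigma\|\boldsymbol\Delta\|_F$.

By the Courant–Fischer theorem, exactly $\dim\mathscr N(\mathcal T_0)$ singular values lie below $\zeta$, and the others are at least $0.76\sigma$. So the component in $\mathscr Y^\perp$ of any $\mathbf Z\in\mathscr N(\mathcal T_0)$ has norm at most $0.1\|\mathbf Z\|_F$. This proves the bijectivity. It also shows that $\|\boldsymbol\Delta^\perp\|_F\ge0.99\|\boldsymbol\Delta\|_F$ for all $\boldsymbol\Delta\perp\mathscr Y$.

**Step 3: exactness.** Let $f$ be the objective in Line 4, and let $\mathbf Z\in\mathscr N(\mathcal T_0)$ be the preimage of $\mathbf Y$. The feasible points are $\mathbf Z+\boldsymbol\Delta$ with $\boldsymbol\Delta\perp\mathscr Y$. Put $\mathcal E=\nabla_{\mathbf Z}\mathcal L'$ and $\mathcal H=\nabla_{\boldsymbol\Delta}\mathcal T_0$. Then

$$\nabla_{\mathbf Z+\boldsymbol\Delta}\mathcal T'=\mathcal E+\mathcal H+\nabla_{\boldsymbol\Delta}\mathcal L'+\nabla_{\boldsymbol\Delta}\mathcal G+\nabla_{\mathbf Z}\mathcal G .$$

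The list $\mathcal E$ has rank at most $6k$ in modes 1 and 2. By Lemmas 1(b) and 2(b),

$$\|\mathcal E+\mathcal H\|_\#\ge\|\mathcal E\|_\#+\big(1-6\sqrt{6k}\,\mu/\sigma\big)\|\mathcal H\|_\#\ge\|\mathcal E\|_\#+0.84\rho\|\boldsymbol\Delta\|_F .$$

Lemmas 1(a) and 2(c) give

$$\|\nabla_{\boldsymbol\Delta}\mathcal G\|_\#\le0.1\rho\|\boldsymbol\Delta\|_F,\qquad\|\nabla_{\mathbf Z}\mathcal G\|_\#\le\sqrt N(\mu/\sigma)\|\mathbf Z\|_F\|\mathcal G\|_\# .$$

Combining these with (6) and $f(\mathbf Z)\le\|\mathcal E\|_\#+\|\nabla_{\mathbf Z}\mathcal G\|_\#$, we obtain

$$f(\mathbf Z+\boldsymbol\Delta)-f(\mathbf Z)\ge\frac\rho2\|\boldsymbol\Delta\|_F-2\sqrt N\,\frac\mu\sigma\,\|\mathcal G\|_\#\|\mathbf Z\|_F. \tag{7}$$

Hence a minimizer exists, and it satisfies the stated bound.

Finally, $\mathbf Z$ is the image of $\mathbf Y$ under a linear bijection, so it has a density on $\mathscr N(\mathcal T_0)$. The result quoted in Section 2 gives the last claim. ∎

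### A.6 Proof of Theorem 4

**One block.** Consider a core $\mathcal S$ of side $d\ge m$, and put $p=d^{N-2}\ge d$ and $\epsilon=1/12$. With probability at least $1-Ce^{-cd}$, the following hold:

(i) $\|\mathcal S_{(n)}\mathcal S_{(n)}^T-I\|_2\le\epsilon$ for all $n$.

(ii) $\mu(\mathcal S)\le C/\sqrt d$.

(iii) $|\langle\Delta_i\mathcal S,\Delta_j\mathcal S\rangle|\le\epsilon\|\Delta_i\|_F\|\Delta_j\|_F$ whenever $i\ne j$ and $\operatorname{tr}\Delta_i=0$.

Item (i) is the standard bound for the singular values of a Gaussian matrix. Item (ii) follows from a net argument: a standard Gaussian $d\times d\times p$ array has spectral norm at most $C\sqrt{2d+p}$, except with probability $Ce^{-d}$.

Item (iii) is a quantum expander estimate (compare Hastings 2007), which we prove directly. Let $S_1,\dots,S_p$ be the matrix slices of $\mathcal S$ in modes $i$ and $j$. The inner product equals $\langle\sum_lS_l^T\Delta_iS_l,\Delta_j^T\rangle$.

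Condition on $\|S_l\|_2^2\le9/p$ for all $l$, which fails with probability at most $pe^{-d/2}$. The slices remain independent and invariant under left orthogonal transformations. So the maps $X\mapsto S_l^TXS_l$, restricted to traceless $X$, have mean zero and norm at most $9/p$. By the matrix Bernstein inequality (Tropp 2012, Theorem 1.6), their sum has norm above $\epsilon$ with probability at most $2d^2e^{-\epsilon^2p/168}$. This proves (iii).

Now let $\sum_i\operatorname{tr}\Delta_i=0$, and let $\Delta_i^0$ be the traceless parts. Then $\sum_i\Delta_i\mathcal S=\sum_i\Delta_i^0\mathcal S$. By (i) and (iii),

$$\begin{aligned}\|\nabla_{\boldsymbol\Delta}\mathcal S\|_F^2&=\sum_i\|\Delta_i\mathcal S\|_F^2-\frac1N\Big\|\sum_i\Delta_i^0\mathcal S\Big\|_F^2\\&\ge\Big(1-\epsilon-\frac{1+N\epsilon}N\Big)\|\boldsymbol\Delta\|_F^2\ge\frac12\|\boldsymbol\Delta\|_F^2 .\end{aligned}$$

**Several blocks.** Take a union bound over the cores, and put $\mathcal S=\operatorname{diag}(\mathcal S_1,\dots,\mathcal S_R)$. For $r\ne r'$, the block $\Delta_i^{rr'}$ produces the tensor $\Delta_i^{rr'}\mathcal S_{r'}$. It sits in the position with block index $r$ in mode $i$ and $r'$ in the other modes. As $N\ge3$, nothing else contributes to that position. Its contribution to $\|\nabla_{\boldsymbol\Delta}\mathcal S\|_F^2$ is therefore at least

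$$(1-1/N)(1-\epsilon)\|\Delta_i^{rr'}\|_F^2\ge\tfrac12\|\Delta_i^{rr'}\|_F^2 .$$

The diagonal positions are covered by the case of one block. Hence $\mathscr N(\mathcal S)$ is spanned by the $R$ tuples of block projectors, and $\sigma(\mathcal S)^2\ge1/2$. The quantities $\Lambda$ and $\mu$ of a direct sum are the maxima over its blocks. So $\Lambda(\mathcal S)^2\le13/12$ and $\mu(\mathcal S)\le C/\sqrt m$.

**Factor matrices.** Assumption **B** is invariant under scaling, so we may assume that the singular values of each $A_n$ lie in $[1,\kappa]$. Passing from $\mathcal S$ to $\mathcal T_0$ increases $\Lambda$ and $\mu$ by a factor of at most $\kappa^N$. It does not decrease the smallest singular values of the unfoldings.

With $\boldsymbol\Delta'=(A_n^{-1}\Delta_nA_n)_n$, we have $\nabla_{\boldsymbol\Delta}\mathcal T_0=A_1\cdots A_N\nabla_{\boldsymbol\Delta'}\mathcal S$. Therefore $\dim\mathscr N(\mathcal T_0)=R$, and

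$$\|\nabla_{\boldsymbol\Delta}\mathcal T_0\|_F\ge\sigma(\mathcal S)\operatorname{dist}(\boldsymbol\Delta',\mathscr N(\mathcal S))\ge\frac{\sigma(\mathcal S)}\kappa\operatorname{dist}(\boldsymbol\Delta,\mathscr N(\mathcal T_0)).$$

It follows that $\sigma^4/(\mu\Lambda)^2\ge cm/\kappa^{4N+4}$. ∎

### A.7 Proof of Proposition 3

We reduce from PARTITION: given $a\in\mathbb Z^d$ with $d\ge7$, decide whether $a^Tx=0$ for some $x\in\{\pm1\}^d$. Let $\mathscr C$ be the space of symmetric $d\times d$ matrices $X$ with equal diagonal entries and $a^TXa=0$. It contains a real matrix of rank one exactly when such an $x$ exists. Let the mode-1 slices of $\mathcal T$ be a rational basis of $\mathscr C$.

We first show that $\dim\mathscr Cy\ge d-2$ for every complex $y\ne0$, where $\mathscr C$ is complexified. If $z^T\mathscr Cy=0$, then $yz^T+zy^T$ is a diagonal matrix plus a multiple of $aa^T$. Those $z$ for which it is diagonal form a space of dimension at most one, since $z_i$ determines $z$ when $y_i\ne0$. This proves the claim. It also shows that $\mathcal T$ has full multilinear rank.

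Suppose that a combination of the slices, with coefficient vector $\alpha$, has rank one. Then $\mathbf Z=(e_1\alpha^T,0,0)$ has a residual of rank one in every mode.

Conversely, let $\mathbf Z$ be as in the statement. Since the residual has mode-1 rank at most one, $Z_2X=XZ_3^T$ holds for all $X$ in a subspace $\mathscr C'\subseteq\mathscr C$ of codimension at most one. Let $Z_3^Ty=\lambda y$ with $y\ne0$. Then $Z_2-\lambda I$ annihilates $\mathscr C'y$, so it has rank at most 3.

For every $y'$, the space $\mathscr C'(Z_3^T-\lambda I)y'$ lies in the range of $Z_2-\lambda I$. Since $d-3>3$, this forces $Z_3=\lambda I$. By symmetry $Z_2$ is scalar too, and it equals $\lambda I$ because $\mathscr C'\ne0$.

Therefore $(Z_1-\lambda I)\mathcal T$ is nonzero and has mode-2 rank one. Any nonzero mode-1 slice of it is a rank one matrix in $\mathscr C$. ∎
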